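\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{To Control, When Repairs Are Cheap Enough: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the M/M/1 queue with control vacations of Kanavetas, Koopmans and Spieksma~\cite{Control}. A choice between two service rates is available for an exponentially distributed time, after which a fixed rate is used until a paid repair takes place. Their main theorem assumes that a repair costs less than the expected saving from one control period started in stationarity. It states that explicit policies then reduce the average expected cost by an explicit amount. We give a short proof of this theorem, based on one drift inequality and an elementary coupling estimate. No renewal or Tauberian argument is needed. For the same policies and under the same assumptions, the constant in the guaranteed reduction rises from $1/4$ to $7/12$ when the fixed rate is the slow one, and from $1/12$ to $17/18$ when it is the fast one.
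\end{abstract}

\section{Introduction}\label{sect:intro}

This paper concerns an M/M/1 queue whose service rate can be adapted to the queue length only while a sensor is working. Whenever the sensor fails, the server falls back on a fixed rate and a repair has to be scheduled. In the classical vacation models surveyed by Doshi~\cite{Doshi} the server is temporarily absent. Here it is the controller that is absent.

The saving from a single period of control was analysed by Kanavetas, Koopmans and Spieksma in~\cite{Value}. In~\cite{Control} they introduced the model with repeated repairs. Their main theorem gives cost reducing policies when the repair cost is below a critical value. It consists of Theorems~3.3 and~3.5 of~\cite{Control}, one for each choice of the fixed rate. Their proof, the only one known to us, telescopes discounted costs over policies with finitely many repairs. It then passes to average costs by renewal theory and a Tauberian theorem. For the fast fixed rate it also requires the distribution of the queue length conditional on the time of each failure.

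Our proof works with the undiscounted cost. We take the relative values of the model without repairs and extend them to states with a pending repair, by subtracting the saving that this repair is expected to bring. A drift computation for the extended function bounds the average cost for both fixed rates.

The model, the policies and the idea of delaying a repair until the queue is nearly stationary are those of~\cite{Control}. The tools we apply to them are classical. Evaluating one policy through the relative values of another underlies policy improvement, see Howard~\cite{Howard} and Cao~\cite{Cao}. For drift bounds on long-run expectations we refer to Glynn and Zeevi~\cite{GZ}. Valuing a pending intervention by its expected effect at the execution time is familiar from impulse control with delay~\cite{BP,OS}. No result of~\cite{Control} is used. From~\cite{Value} we take only the basic facts in Theorem~\ref{thm:known}, which are also the starting point of~\cite{Control}.

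\subsection*{Problem description}

Arrivals form a Poisson process of rate $\lambda>0$, and services are exponential with rate $\mu_1$ or $\mu_2$, where $0<\mu_1<\mu_2$. A working sensor fails at rate $\beta>0$. While it works, either service rate may be chosen. Otherwise the rate is a fixed $\mu\in\{\mu_1,\mu_2\}$ with $\mu>\lambda$. If $\mu=\mu_2$, then $\mu_1\le\lambda$ is allowed. As in~\cite{Control}, time is scaled so that $\lambda+\mu_1+\mu_2+\beta=1$.

We write $(i,1)$ for the state with $i$ customers and a working sensor. If the sensor is broken, the state is $(i,0,s)$ when the repair is due in $s$ time units, and $(i,0)$ when there will be no repair. Each repair costs $c_r\ge0$. Serving at rate $a$ with $i$ customers present costs $c_a+h(i)$ per unit time, where $0=c_{\mu_1}<c_{\mu_2}$. The following is assumed throughout.

\begin{assumption}\label{ass:h}
The function $h$ is non-decreasing, convex and non-constant, with $h(0)=0$ and $\sum_i h(i)x^i<\infty$ for all $0<x<1$.
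\end{assumption}

The \emph{baseline queue} always serves at rate $\mu$. With $\rho=\lambda/\mu$, its stationary distribution and average cost are
\[
\pi_\mu(i)=(1-\rho)\rho^i,\qquad g_\mu=c_\mu+\pi_\mu h,
\]
where $\pi_\mu w=\sum_i\pi_\mu(i)w(i)$. We denote its transition semigroup by $(P_t)_{t\ge0}$ and put $\gamma=(\sqrt\mu-\sqrt\lambda)^2$.

While the sensor works, policy $\phi_{A,B,\ell}$ uses the rate $\tilde\phi_c(i)$ that is optimal in the absence of repairs (see Section~\ref{sect:norepair}). After a failure at queue length $i$, it delays the repair by $A$ if $i\le\ell$ and by $B$ if $i>\ell$. Let $X(t)$ be the state and $I(t)$ the queue length at time $t$, and let $C(t)$ be the total cost incurred in $[0,t]$, including repairs. The process starts in $X(0)=(0,1)$, and the average expected cost of a policy $\phi$ is
\[
g^{\phi}_{(0,1)}=\limsup_{t\to\infty}\frac{\E^\phi[C(t)]}{t}.
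\]
The aim is a positive lower bound on $g_\mu-g^\phi_{(0,1)}$, for $\phi=\phi_{T,0,\ell}$ if $\mu=\mu_1$ and for $\phi=\phi_{0,T,\ell}$ if $\mu=\mu_2$.

Section~\ref{sect:norepair} treats the saving from one control period and the choice of $\ell$. Section~\ref{sect:improv} proves the drift inequality and the coupling estimate. The main theorem follows for $\mu=\mu_1$ in Section~\ref{sect:mu1} and for $\mu=\mu_2$ in Section~\ref{sect:mu2}.

\section{The no-repair model}\label{sect:norepair}

In this section the sensor is never repaired. For a function $w$ on $\N_0$, let
\[
\nabla w(i)=w(i)-w((i-1)^+),\qquad Q_aw(i)=\lambda\nabla w(i+1)-a\nabla w(i),
\]
so that $Q_a$ is the generator of the queue with service rate $a$. Let $u(i)$ and $v(i)$ be the optimal relative values of the states $(i,0)$ and $(i,1)$. In~\cite{Control} these are $H^\ast_\infty(i,0)$ and $H^\ast_\infty(i,1)$. We need the following facts from~\cite[Sections~3.2 and~3.3]{Value}, where we have written the optimality equation in generator form.

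\begin{theorem}[\cite{Value}]\label{thm:known}
The functions $u$ and $v$ satisfy
\begin{align}
g_\mu&=c_\mu+h(i)+Q_\mu u(i),\label{eq:u}\\
g_\mu&=\min_{a\in\{\mu_1,\mu_2\}}\big\{c_a+h(i)+Q_av(i)\big\}+\beta\big(u(i)-v(i)\big),\qquad i\in\N_0.\label{eq:v}
\end{align}
They are non-decreasing, convex and $O(\zeta^i)$ for some $1<\zeta<\min\{1/\rho,\,1+\beta/\lambda\}$. The optimal rate $\tilde\phi_c(i)$ attains the minimum in~\eqref{eq:v}. It equals $\mu_1$ for $i\le i^\ast$ and $\mu_2$ for $i>i^\ast$, for a threshold $i^\ast\in\N_0$.
\end{theorem}

The saving from one control period started with $i$ customers is
\[
D(i)=u(i)-v(i).
\]
Its monotonicity is Proposition~2.2 of~\cite{Control}, proved there by a case analysis of value iteration. The cases disappear once $D$ is seen to solve a discounted optimality equation of its own. The failure rate also serves as a discount rate in~\cite[Section~5]{Value}.

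\begin{proposition}\label{prop:mono}
The function $D$ is non-negative. It is non-decreasing if $\mu=\mu_1$ and non-increasing if $\mu=\mu_2$.
\end{proposition}

\begin{proof}
Put $r_a=c_\mu-c_a+(a-\mu)\nabla u$. By~\eqref{eq:u} we have $c_a+h+Q_au=g_\mu-r_a$. Substituting $v=u-D$ in~\eqref{eq:v} therefore gives $\beta D=\max_a\{r_a+Q_aD\}$. Equivalently, $D=\mathcal BD$, where
\begin{equation}\label{eq:B}
\mathcal Bw(i)=\max_{a\in\{\mu_1,\mu_2\}}\big\{r_a(i)+\lambda w(i+1)+aw((i-1)^+)+(1-\beta-\lambda-a)w(i)\big\}.
\end{equation}
The coefficients of $w$ are non-negative, so $\mathcal B$ is a contraction in the norm $\sup_i\zeta^{-i}|w(i)|$, with modulus $1-\beta+\lambda(\zeta-1)<1$. Hence $D=\lim_n\mathcal B^n0$.

Since $r_\mu=0$, the map $\mathcal B$ preserves non-negativity. Since $\nabla u$ is non-decreasing, both functions $r_a$ are non-decreasing if $\mu=\mu_1$ and both are non-increasing if $\mu=\mu_2$. Thus $\mathcal B$ also preserves the claimed monotonicity.
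\end{proof}

\subsection{Choosing the threshold $\ell$}\label{sect:ell}

\begin{definition}
The \emph{critical cost} is $c_r^\ast=\pi_\mu D$, which is finite as $\zeta\rho<1$. A threshold $\ell\in\N_0$ is \emph{sufficient} if $D(i)\ge c_r^\ast$ wherever repair is immediate, that is, for all $i>\ell$ if $\mu=\mu_1$ and for all $i\le\ell$ if $\mu=\mu_2$.
\end{definition}

This is the requirement on $\ell$ in~\cite[Section~2.1]{Control}. The next proposition covers the explicit choices made there.

\begin{proposition}\label{prop:ell}
If $\mu=\mu_2$, then $\ell=0$ is sufficient. If $\mu=\mu_1$, then every $\ell$ with
\[
h(\ell)\ge g_\mu+\mu_1(c_r^\ast+c_{\mu_2})/(\mu_2-\mu_1)
\]
is sufficient, and such an $\ell$ exists.
\end{proposition}

\begin{proof}
If $\mu=\mu_2$, then $D(0)\ge\pi_\mu D$ by monotonicity. If $\mu=\mu_1$, then~\eqref{eq:u} and $\nabla u\ge0$ give $\mu_1\nabla u(\ell)\ge h(\ell)-g_\mu$. For $i\ge\ell$, Proposition~\ref{prop:mono} and~\eqref{eq:B} now yield
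\[
D(i)\ge D(\ell)\ge r_{\mu_2}(\ell)=(\mu_2-\mu_1)\nabla u(\ell)-c_{\mu_2}\ge c_r^\ast.
\]
Such an $\ell$ exists because $h$ is unbounded by Assumption~\ref{ass:h}.
\end{proof}

\section{Repeated control periods}\label{sect:improv}

We return to the model with repairs and impose the condition of~\cite{Control}.

\begin{assumption}\label{ass:gap}
The \emph{critical gap} $\Delta_c=c_r^\ast-c_r$ is positive.
\end{assumption}

After a failure at queue length $i$, an immediate repair gains $D(i)-c_r$, and a repair delayed by $T$ gains $P_TD(i)-c_r$ in expectation. The mean time between failures is at most $T+1/\beta$. The following drift inequality turns this into a bound on the average cost. It allows a shortfall $\varepsilon(i)$ in the gain, which is charged at the failure rate $\beta$.

\begin{proposition}\label{prop:drift}
Let $T>0$ and let $\phi$ be $\phi_{T,0,\ell}$ or $\phi_{0,T,\ell}$. Suppose that a bounded function $F\le D$, a constant $\kappa\ge0$ and a function $\varepsilon\ge0$ satisfy
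\begin{align*}
D(i)-c_r&\ge\kappa &&\text{for all $i$ at which $\phi$ repairs immediately},\\
P_TF(i)-c_r&\ge\kappa-\varepsilon(i) &&\text{for all $i$ at which $\phi$ delays the repair}.
\end{align*}
Then
\[
g^\phi_{(0,1)}\le g_\mu-\frac{\kappa}{T+1/\beta}+\beta\sup_{t\ge0}\E^\phi[\varepsilon(I(t))].
\]
\end{proposition}

\begin{proof}
Put $\delta=\kappa/(T+1/\beta)$, so that $\delta=\beta(\kappa-\delta T)\le\beta\kappa$. Define
\[
\Psi(i,1)=v(i),\qquad \Psi(i,0,s)=u(i)-P_sF(i)+c_r+\delta s\quad(0\le s\le T).
\]
This function is bounded below. We follow the process $J(t)=C(t)+\Psi(X(t))$. Its \emph{drift} is its derivative between jumps, plus the sum of rate times jump size over arrivals, departures and failures. An immediate repair is counted as part of the failure. There are three kinds of states.
\begin{enumerate}
\item In $(i,0,s)$ the remaining time $s$ decreases at unit speed. By~\eqref{eq:u} and the backward equation $\partial_sP_sF=Q_\mu P_sF$, the drift is
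\[
c_\mu+h(i)+Q_\mu u(i)-Q_\mu P_sF(i)+\partial_sP_sF(i)-\delta=g_\mu-\delta.
\]
\item In $(i,1)$ with immediate repair, a failure changes $J$ by $c_r$. By~\eqref{eq:v}, the drift is
\[
g_\mu-\beta D(i)+\beta c_r\le g_\mu-\beta\kappa\le g_\mu-\delta.
\]
\item In $(i,1)$ with delayed repair, a failure changes $J$ by $D(i)-P_TF(i)+c_r+\delta T$. By~\eqref{eq:v}, the drift is
\[
g_\mu-\beta\big(P_TF(i)-c_r-\delta T\big)\le g_\mu-\delta+\beta\varepsilon(i).
\]
\end{enumerate}
The only other jumps occur when a delayed repair is carried out. They change $J$ by
\[
c_r+\Psi(i,1)-\Psi(i,0,0)=F(i)-D(i)\le0.
\]

Let $\sigma_n$ be the first time that $I(t)=n$. Up to $\sigma_n$ the rates and jump sizes are bounded, so the compensated sum of the jumps due to arrivals, departures and failures, stopped at $\sigma_n$, is a martingale. Consequently,
\[
\E^\phi[C(t\wedge\sigma_n)]+\inf\Psi\le\E^\phi[J(t\wedge\sigma_n)]\le v(0)+\E^\phi\int_0^{t\wedge\sigma_n}\big(g_\mu-\delta+\beta\varepsilon(I(y))\big)\,dy.
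\]
As $I(t)$ is at most the number of arrivals up to $t$, we have $\sigma_n\uparrow\infty$ almost surely. Let $n\to\infty$, using monotone convergence in each term. Then divide by $t$ and let $t\to\infty$.
\end{proof}

It remains to compare $P_TF(i)$ with $\pi_\mu F$. We use a one-sided version of the standard coupling bound for the M/M/1 queue (cf.~\cite{LMT,Robert}). Let $Z(t)$ be a Poisson process of rate $\lambda$ minus an independent Poisson process of rate $\mu$. Let $G$ have distribution $\pi_\mu$, independently of $Z$, and put
\[
p_T(i)=\PP(i+Z(T)>0).
\]
Note that $p_T$ is non-decreasing.

\begin{proposition}\label{prop:mix}
For $T\ge0$, $i\in\N_0$ and $F:\N_0\to[0,U]$,
\begin{equation}\label{eq:p}
\E[p_T(i+G)]\le\rho^{-i/2}e^{-\gamma T},
\end{equation}
and
\begin{equation}\label{eq:mix}
\pi_\mu F-P_TF(i)\le
\begin{cases}
Ue^{-\gamma T}&\text{if $F$ is non-decreasing},\\
Up_T(i)&\text{if $F$ is non-increasing}.
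\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For every integer $x$ we have $\PP(G>x)\le\min\{1,\rho^x\}\le\rho^{x/2}$. Conditioning on $Z(T)$ gives
\[
\E[p_T(i+G)]\le\E\big[\rho^{-(i+Z(T))/2}\big]=\rho^{-i/2}e^{\lambda T(\rho^{-1/2}-1)+\mu T(\rho^{1/2}-1)}=\rho^{-i/2}e^{-\gamma T}.
\]

The baseline queue started with $j$ customers is obtained by reflecting $j+Z$ at zero:
\[
Y_j(t)=\max\Big\{j+Z(t),\ Z(t)-\min_{0\le s\le t}Z(s)\Big\}.
\]
The second entry is non-negative and does not depend on $j$. Hence $Y_j(T)>Y_{j'}(T)$ implies $j+Z(T)>0$. Since $Y_G$ is stationary,
\[
\pi_\mu F-P_TF(i)=\E\big[F(Y_G(T))-F(Y_i(T))\big].
\]
For non-decreasing $F$ this is at most $U\,\PP(Y_G(T)>Y_i(T))\le U\,\E[p_T(G)]\le Ue^{-\gamma T}$. For non-increasing $F$ it is at most $U\,\PP(Y_i(T)>Y_G(T))\le Up_T(i)$.
\end{proof}

\subsection{Fixed rate $\mu=\mu_1$}\label{sect:mu1}

Here $D$ may be unbounded, so we truncate it. Let $k\in\N_0$ be any level with
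\begin{equation}\label{eq:k}
\sum_{i=0}^k\pi_\mu(i)D(i)\ge c_r^\ast-\frac{\Delta_c}{3}.
\end{equation}
Every large $k$ qualifies. The level $k=\tilde k_{2\Delta_c/3}$ in~\cite{Control} is chosen to satisfy this same inequality.

\begin{theorem}\label{thm:mu1}
Let $\mu=\mu_1$, let Assumption~\ref{ass:gap} hold and let $\ell$ be sufficient. Let $k$ satisfy~\eqref{eq:k} and let $U_k\ge D(k)$. Then, for every $T\ge\gamma^{-1}\log(12U_k/\Delta_c)$,
\[
g^{\phi_{T,0,\ell}}_{(0,1)}\le g_\mu-\frac{7}{12}\cdot\frac{\Delta_c}{T+1/\beta}.
\]
\end{theorem}

\begin{proof}
Take $F=\min\{D,U_k\}$. By Proposition~\ref{prop:mono}, $F$ is non-negative, non-decreasing and equal to $D$ on $\{0,\dots,k\}$. So $\pi_\mu F\ge c_r^\ast-\Delta_c/3$, which also shows that $U_k\ge2\Delta_c/3$ and $T>0$. By~\eqref{eq:mix}, for all $i$,
\[
P_TF(i)-c_r\ge\frac{2\Delta_c}{3}-U_ke^{-\gamma T}\ge\frac{7\Delta_c}{12}.
\]
For $i>\ell$ we have $D(i)-c_r\ge\Delta_c$. Apply Proposition~\ref{prop:drift} with $\kappa=7\Delta_c/12$ and $\varepsilon=0$.
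\end{proof}

Since $1+\rho^{-\ell/2}\ge2$, we obtain Theorem~3.3 of~\cite{Control}, with $7/12$ in place of $1/4$.

\begin{corollary}\label{cor:mu1}
In the setting of Theorem~\ref{thm:mu1}, the bound holds for $T=\gamma^{-1}\log\big(6U_k(1+\rho^{-\ell/2})/\Delta_c\big)$.
\end{corollary}

\subsection{Fixed rate $\mu=\mu_2$}\label{sect:mu2}

Now $D$ is bounded, but a repair scheduled at a very long queue may lose money. The function $\varepsilon$ absorbs this loss. As in~\cite{Control}, we compare the queue length with a larger birth-death process. In view of Proposition~\ref{prop:drift}, this comparison is needed only at deterministic times and without conditioning on the sensor.

\begin{theorem}\label{thm:mu2}
Let $\mu=\mu_2$, let Assumption~\ref{ass:gap} hold, let $\ell$ be sufficient and let $U_0\ge D(0)$. Then, for every $T$ with
\begin{equation}\label{eq:T2}
e^{\gamma T}\ge\Big(\frac{18U_0}{\Delta_c}\Big)^2\rho^{-i^\ast}e^{\beta/\gamma},
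\end{equation}
we have
\[
g^{\phi_{0,T,\ell}}_{(0,1)}\le g_\mu-\frac{17}{18}\cdot\frac{\Delta_c}{T+1/\beta}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mono}, $D$ is non-increasing with values in $[0,U_0]$. In particular $U_0\ge\Delta_c$ and $T>0$. By~\eqref{eq:mix} and the sufficiency of $\ell$, Proposition~\ref{prop:drift} applies with $F=D$, $\kappa=\Delta_c$ and $\varepsilon=U_0p_T$.

Drive the controlled queue and the stationary baseline queue $Y_G$ by the same arrivals and the same potential departures of rate $\mu_2$. When its service rate is $a$, the controlled queue accepts a potential departure with probability $a/\mu_2$. Then $I(t)\le i^\ast+Y_G(t)$ for all $t$. Indeed, this holds initially, and it could first fail only at a rejected departure with $I>i^\ast$. But above $i^\ast$ the rate is $\mu_2$ whether or not the sensor works. By~\eqref{eq:p} it follows that $\E[p_T(I(t))]\le\rho^{-i^\ast/2}e^{-\gamma T}$, and so
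\begin{equation}\label{eq:main2}
g^{\phi_{0,T,\ell}}_{(0,1)}\le g_\mu-\frac{\Delta_c}{T+1/\beta}+\beta U_0\rho^{-i^\ast/2}e^{-\gamma T}.
\end{equation}

Put $x=(\gamma T+\beta/\gamma)/2\ge\sqrt{\beta T}$. Taking square roots in~\eqref{eq:T2} and using $e^x\ge1+x^2$ for $x\ge0$, we find
\[
\beta U_0\rho^{-i^\ast/2}e^{-\gamma T}\le\frac{\beta\Delta_c}{18}\,e^{-x}\le\frac{\beta\Delta_c}{18(1+\beta T)}=\frac1{18}\cdot\frac{\Delta_c}{T+1/\beta}.
\]
Inserting this in~\eqref{eq:main2} completes the proof.
\end{proof}

\begin{corollary}\label{cor:mu2}
In the setting of Theorem~\ref{thm:mu2}, let $K\ge\rho^{-i^\ast}$, $K'=18e^{\beta/\gamma}U_0K/\Delta_c$ and $m\ge2\log_\rho(1/(3K'))$. Then the bound holds for
\[
T=T_m=\gamma^{-1}\log\big(6U_0(1+\rho^{-m/2})/\Delta_c\big).
\]
\end{corollary}

\begin{proof}
We have $\rho^{-m/2}\ge3K'$, so $e^{\gamma T_m}\ge18U_0K'/\Delta_c=(18U_0/\Delta_c)^2Ke^{\beta/\gamma}$. This implies~\eqref{eq:T2}.
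\end{proof}

Theorem~3.5 of~\cite{Control} concerns this $T_m$, with $K$ and $K'$ called $A$ and $A'$. There $K$ is defined as a maximum of two terms, one of which is $\rho^{-i^\ast}$, and
\[
m=\big\lceil\max\big\{2\log_\rho(\Delta_c/(12K'c_r)),\ 2\log_\rho(1/(3K'))\big\}\big\rceil.
\]
Corollary~\ref{cor:mu2} therefore contains that theorem, with $17/18$ in place of $1/12$.

\begin{remark}
The proof of Theorem~3.5 in~\cite{Control} bounds a conditional tail probability by $Ke^{\beta T_m}\rho^m$. It then evaluates $e^{\beta T_m}$ as $e^{\beta/\gamma}e^{\gamma T_m}$, whereas the value is $(e^{\gamma T_m})^{\beta/\gamma}$. If $\beta\ge2\gamma$, that tail bound exceeds $1$ for every $m$. The proof above avoids this step and shows that the theorem is correct as stated.
\end{remark}

\end{document}
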